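# A Short Proof of the Bicomplex Centroid Theorem for Blind Separation of Two Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let two independent complex sources with finite moments of order $\beta$ be mixed by a complex Givens rotation. A theorem of Zarzoso and Nandi states that the mixing multiplies certain weighted sums of $\beta$th-order cumulants, the bicomplex centroids, by a bicomplex exponential. This note gives a short, complete proof for all orders and all mixing angles. The phase of the rotation is moved into the imaginary unit, which leaves a real rotation and a binomial sum. No commutation rule between noncommuting factors is needed.

## 1. INTRODUCTION

After pre-whitening, noiseless blind separation of two sources is described by

$$
z=Q(\theta,\alpha)\,x,\qquad 
Q(\theta,\alpha)=\begin{bmatrix}\cos\theta&-e^{-j\alpha}\sin\theta\\ e^{j\alpha}\sin\theta&\cos\theta\end{bmatrix}, \tag{1}
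$$

where $x\in\mathbb C^2$ has independent components, $j=\sqrt{-1}$, and the real angles $\theta,\alpha$ are to be found from the statistics of $z$.

For real mixtures, $\theta$ can be read off from the phase of complex linear combinations of cumulants, called centroids [2, 3]. Bicomplex numbers were brought in to carry this method over to complex mixtures [4]; see also [5]. Zarzoso and Nandi [1, Theorem 1] gave one identity covering a two-parameter family of centroids of arbitrary order, and derived several known estimators from it. Their proof is a sketch. Besides multilinearity and independence, it calls on trigonometric identities, further algebraic simplification, and a rule for commuting the bimaginary unit with an exponential.

The proof in Section 3 replaces those calculations with a change of variables. Its ingredients are classical: a complex Givens rotation is a real rotation up to diagonal phases, and each quaternion square root of $-1$ generates a copy of $\mathbb C$. The contribution is the observation that, in a centroid, removing the diagonal phase amounts to changing the square root of $-1$. No result of [1]–[5] is used.

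As in [1], the arguments of a cumulant are conjugated alternately. For $0\le t\le\beta$,

$$
\kappa^z_{\beta-t,t}=\operatorname{Cum}[z_{i_1},z_{i_2}^*,z_{i_3},\dots],\qquad 
(i_1,\dots,i_\beta)=(\underbrace{1,\dots,1}_{\beta-t},\underbrace{2,\dots,2}_{t}). \tag{2}
$$

Moments of order $\beta$ are assumed finite, so that these quantities exist. Two standard properties of joint cumulants of complex random variables are needed [6, Section 2.3]:

- **(C1)** A cumulant is $\mathbb C$-linear in each argument.
- **(C2)** A cumulant vanishes if its arguments split into two nonempty groups that are independent of each other.

## 2. CENTROIDS IN REAL MIXTURES

The real case serves only as motivation. If $x$ is real and $\alpha=0$, then $Z=z_1+jz_2$ equals $e^{j\theta}(x_1+jx_2)$. Expanding $\operatorname{Cum}[Z,Z,Z,Z]$ in both forms gives the centroid identity of [2]:

$$
(\kappa^z_{40}-6\kappa^z_{22}+\kappa^z_{04})+4j(\kappa^z_{31}-\kappa^z_{13})=e^{4j\theta}(\kappa^x_{40}+\kappa^x_{04}).
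$$

For complex signals this expansion breaks down, because the conjugations in (2) make a cumulant depend on the order of its indices. One feature can be kept, however. Read as complex numbers, the two columns of a real rotation are $e^{j\theta}$ and $e^{j\theta}j$, so their $n$th powers share the factor $e^{jn\theta}$. The same holds with any other square root of $-1$ in place of $j$.

## 3. THE GENERAL CASE BY A CHANGE OF IMAGINARY UNIT

### 3.1. Bicomplex Numbers

Write $J$ for the bimaginary unit. The bicomplex numbers of [1] are the matrices

$$
a+Jb=\begin{bmatrix}a&-b^*\\ b&a^*\end{bmatrix},\qquad a,b\in\mathbb C,
$$

under matrix sum and product, with $a\in\mathbb C$ identified with $a+J0$. They are thus Hamilton's quaternions. The product is associative, real numbers commute with everything, and $Jb$ is indeed the product of $J$ and $b$. Squaring the matrix of $Jb$ gives

$$
(Jb)^2=-|b|^2. \tag{3}
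$$

The bicomplex exponential is defined by $e^{J\varphi}_{\omega}=\cos\varphi+Je^{j\omega}\sin\varphi$.

### 3.2. The Centroid Identity

**Theorem 1** (Zarzoso and Nandi [1]). *Let $n,m$ be non-negative integers with $\beta=n+2m\ge1$, and define*

$$
\bar\xi^z_{n,m}=\sum_{p=0}^n\binom np\,[(-1)^mJ]^p\sum_{q=0}^m\binom mq\,\kappa^z_{\beta-(p+2q),\,p+2q}. \tag{4}
$$

*Let $z=Q(\theta,\alpha)x$, where $x_1,x_2$ are independent complex random variables with finite moments of order $\beta$. Then*

$$
\bar\xi^z_{n,m}=e^{J(-1)^mn\theta}_{(-1)^{n-1}\alpha}\;\bar\xi^x_{n,m}, \tag{5}
$$

*and*

$$
\bar\xi^x_{n,m}=\kappa^x_{\beta,0}+[(-1)^mJ]^n\,\kappa^x_{0,\beta}. \tag{6}
$$

(For $\beta=0$ both identities are trivial, the cumulant of order zero being $0$.)

*Proof.* Put $c=\cos\theta$, $s=\sin\theta$ and

$$
\omega=(-1)^{n-1}\alpha,\qquad I=(-1)^mJe^{j\omega}.
$$

By (3), $I^2=J^2=-1$.

*Removing the phase.* Let $y=(z_1,e^{-j\alpha}z_2)$ and $w=(x_1,e^{-j\alpha}x_2)$. Then (1) becomes the real rotation $y_1=cw_1-sw_2$, $y_2=sw_1+cw_2$. Since $w_1,w_2$ are independent, (C1) and (C2) give

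$$
\kappa^y_{\beta-t,t}=c^{\beta-t}s^t\,A+(-s)^{\beta-t}c^t\,B, \tag{7}
$$

where $A=\kappa^w_{\beta,0}$ and $B=\kappa^w_{0,\beta}$.

Now substitute $z_2=e^{j\alpha}y_2$ in (2). The last $t$ arguments release factors $e^{\pm j\alpha}$ with alternating signs, the final one being $e^{j(-1)^{\beta-1}\alpha}=e^{j\omega}$. Their product is $1$ for even $t$ and $e^{j\omega}$ for odd $t$. Hence

$$
[(-1)^mJ]^p\,\kappa^z_{\beta-t,t}=I^p\,\kappa^y_{\beta-t,t}\qquad\text{whenever } p\equiv t \pmod 2. \tag{8}
$$

Indeed, this has just been shown for $p=0,1$, and adding $2$ to $p$ negates both sides.

*Summing.* Insert (8) and (7) into (4), with $t=p+2q$ and $\beta-t=(n-p)+2(m-q)$. By the binomial theorem, the sum over $q$ contributes $(c^2+s^2)^m=1$ to each of the two terms, and the sum over $p$ gives

$$
\begin{aligned}
\bar\xi^z_{n,m}
&=\sum_{p=0}^n\binom np I^p\left[c^{n-p}s^pA+(-s)^{n-p}c^pB\right]\\
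&=(c+Is)^nA+(-s+Ic)^nB\\
&=(c+Is)^n\,(A+I^nB).
\end{aligned} \tag{9}
$$

The last line uses $-s+Ic=(c+Is)I$, whose two factors commute.

None of $A,B,I$ depends on $\theta$, and $z=x$ when $\theta=0$. So (9) at $\theta=0$ says that $A+I^nB=\bar\xi^x_{n,m}$. By de Moivre's formula,

$$
(c+Is)^n=\cos n\theta+I\sin n\theta=e^{J(-1)^mn\theta}_{\omega},
$$

which proves (5). Finally, by (C2) only the terms $(p,q)=(0,0)$ and $(n,m)$ survive in $\bar\xi^x_{n,m}$, which is (6). $\square$

### 3.3. Elimination of the Source Statistics

Blind estimation in [1] rests on the following consequence, which is included for completeness and deduced in the same way as there. The bicomplex conjugate $(a+Jb)^*=a^*-Jb$ is the Hermitian transpose, so it reverses products. The modulus is given by the real number $|\bar u|^2=\bar u\bar u^*$.

**Corollary 2** ([1]). *Under the hypotheses of Theorem 1, let $k$ be an integer with $0\le 2k\le n$ and $k(n+1)$ even. Put $\delta=n-(-1)^k(n-2k)$. Then*

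$$
\bar\xi^z_{n,m}\,(\bar\xi^z_{n-2k,m+k})^*=|\bar\xi^x_{n,m}|^2\;e^{J(-1)^m\delta\theta}_{(-1)^{n-1}\alpha}.
$$

*Proof.* The pairs $(n,m)$ and $(n-2k,m+k)$ have the same $\beta$ and $\omega$. By (6) they also have the same source centroid, since

$$
[(-1)^{m+k}J]^{n-2k}=(-1)^{k(n+1)}[(-1)^mJ]^n.
$$

Put $\varphi=(-1)^k(n-2k)\theta$. By (5) and $I^*=-I$, the product in question equals

$$
|\bar\xi^x_{n,m}|^2(\cos n\theta+I\sin n\theta)(\cos\varphi-I\sin\varphi)=|\bar\xi^x_{n,m}|^2(\cos\delta\theta+I\sin\delta\theta).\qquad\square
$$

## 4. DISCUSSION

**Comparison with the direct calculation.** The only earlier argument for the full theorem that I know of is the sketch in [1]; I have not had access to the full texts of [2]–[5]. Following that sketch, one applies multilinearity directly to (1) and obtains

$$
\kappa^z_{\beta-t,t}=c^{\beta-t}s^t\,e^{j\omega\,(t\bmod 2)}\,\kappa^x_{\beta,0}+(-s)^{\beta-t}c^t\,e^{-j\alpha\,((\beta-t)\bmod 2)}\,\kappa^x_{0,\beta}.
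$$

The two sources carry different phases, governed by different parities. Each contribution to (4) must then be recognized as an exponential. To extract a common left factor, $J^n$ must also be moved across one of these exponentials by the rule $Je^{J\varphi}_{-\alpha}=e^{J\varphi}_{\alpha}J$, with an outcome that depends on the parity of $n$.

The proof above avoids this work in three ways:

1. The phase is handled once, in (8), without reference to either source.
2. The common factor comes from the linear identity $-s+Ic=(c+Is)I$. The complex constants $A$ and $B$ stay on the right, and everything to their left in (9) lies in the commutative field $\mathbb R+\mathbb RI$.
3. The remaining factor is identified by setting $\theta=0$, so the phase hidden in $B$ is never computed.

**The role of independence.** Independence enters the proof of (5) only through (7), and it cannot be dropped. Take $(n,m)=(2,0)$, $\alpha=0$ and $x_2=-jx_1$, with $x_1$ of unit variance. Then $z=e^{j\theta}x$, so $\bar\xi^z_{2,0}=\bar\xi^x_{2,0}=2Jj\neq0$ for every $\theta$. Thus (5) fails unless $\theta\in\pi\mathbb Z$.

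## 5. CONCLUSIONS

For two independent sources with finite moments of the relevant order, the bicomplex centroid of a complex Givens mixture is the centroid of a real rotation, written with the imaginary unit $I=(-1)^mJe^{j(-1)^{n-1}\alpha}$. With this observation, the main theorem of [1] follows in full from two basic properties of cumulants, the binomial theorem and de Moivre's formula.

## REFERENCES

Bibliographic details other than those of [3] are given from memory.

[1] V. Zarzoso and A. K. Nandi, "A general theory of closed-form estimators for blind source separation," in *Proc. ICA 2001*, San Diego, 2001. (The source paper.)

[2] V. Zarzoso and A. K. Nandi, "Blind separation of independent sources for virtually any source probability density function," *IEEE Trans. Signal Processing*, vol. 47, no. 9, 1999.

[3] V. Zarzoso, *Closed-Form Higher Order Estimators for Blind Separation of Independent Source Signals in Instantaneous Linear Mixtures*, Ph.D. thesis, University of Liverpool, 1999. doi:10.17638/03188515.

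[4] V. Zarzoso and A. K. Nandi, "Unified formulation of closed-form estimators for blind source separation in complex instantaneous linear mixtures," in *Proc. EUSIPCO 2000*, Tampere, 2000.

[5] V. Zarzoso and A. K. Nandi, "Closed-form estimators for blind separation of sources," Parts I (real mixtures) and II (complex mixtures), *Wireless Personal Communications*, vol. 21, 2002.

[6] D. R. Brillinger, *Time Series: Data Analysis and Theory*, Holden-Day, 1981.
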